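# Implicit regularisation without initial conditions: from two batches to arbitrary batch orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosca and Deisenroth describe several steps of stochastic gradient descent (SGD), on given batches in a given order, by a modified loss that contains a frozen copy of the initial parameters. We ask for which batch orders this copy can be removed, and answer the question for all periodic orders. When two batches alternate, SGD decreases an explicit modified loss with no approximation error, for all nonconvex $L$-smooth losses and learning rates $h<\sqrt2/L$. The constant $\sqrt2$ is sharp. Conversely, we give one $2\times2$ matrix sensing problem on which *every* batch sequence that is not eventually 2-periodic makes the weights rotate forever, always in the same direction. For periods of three or more, the best worst-case error of a modified loss, in any coordinates and any metric, is exactly of order $h^3$ or $h^2$. A count of cyclically ordered triples of batches decides which.

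## 1. Revisiting modified losses

Given batch losses $E_1,\dots,E_m:\mathbb R^D\to\mathbb R$ and a *batch order* $w=(w_0,w_1,\dots)$, SGD with learning rate $h$ performs the updates
$$\theta_{k+1}=\theta_k-h\nabla E_{w_k}(\theta_k).$$
Write $\Phi:\theta_0\mapsto\theta_n$ for the first $n$ steps and $\bar E=\frac1n\sum_{k<n}E_{w_k}$ for their mean loss. Backward error analysis (BEA) [1, 2] looks for a modified loss whose gradient flow approximates $\Phi$. Smith et al. [3] obtain
$$E_{\rm sgd}=\bar E+\frac h{4n}\sum_{k<n}\|\nabla E_{w_k}\|^2, \tag{1}$$
which has error $O(h^3)$ on average over shufflings. For a fixed order, the modified vector field also contains Lie brackets [4], which need not be gradients. Rosca and Deisenroth [5] recover a loss with error $O(h^3)$ by freezing some gradients at $\theta_0$:
$$\bar E(\theta)+\frac{nh}4\|\nabla\bar E(\theta)\|^2-\frac hn\sum_{l<k<n}\nabla E_{w_k}(\theta)^T\nabla E_{w_l}(\theta_0). \tag{2}$$

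We call $\theta_0$ the *anchor*. When the $n$ batches are repeated, the anchor moves, so Eq (2) does not provide a single function that training decreases. For which batch orders does such a function exist? To make negative answers independent of how a modified loss is constructed, we ask very little of it.

**Definition.** Let $\mathcal K\subset\mathbb R^D$. A map $\Psi:\mathcal K\to\mathbb R^D$ is a *descent map* if there is a continuous $V:\mathbb R^D\to\mathbb R$ such that $V(\Psi(\theta))<V(\theta)$ whenever $\Psi(\theta)\ne\theta$. For an order of least period $n$ and a compact $\mathcal K$, the *anchor-free error* is
$$e(h)=\inf_{\Psi\text{ descent map}}\ \sup_{\theta\in\mathcal K}\|\Phi(\theta)-\Psi(\theta)\|.$$

**Remark 1.** Running a gradient flow for a fixed time gives a descent map, in any Riemannian metric and any coordinates. The function $V$ may depend arbitrarily on $h$, the losses and the order. A lower bound on $e(h)$ therefore applies to all these constructions at once.

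## 2. Implicit regularisation with two alternating batches

For the order $1,2,1,2,\dots$, both the anchor and the approximation error can be removed. Proofs of all theorems are in the Appendix.

**Theorem 1.** *Let $E_1,E_2$ have $L$-Lipschitz gradients and let $h<\sqrt2/L$. Write $\theta'=\theta-h\nabla E_1(\theta)$ and $\Phi(\theta)=\theta'-h\nabla E_2(\theta')$, and define*
$$\tilde E(\theta)=\frac{E_1(\theta)+E_2(\theta')}2-\frac h4\|\nabla E_1(\theta)\|^2+\frac h8\|\nabla E_1(\theta)+\nabla E_2(\theta')\|^2 . \tag{3}$$
*With $\ell=\max(1,hL)$, every $\theta$ satisfies*
$$\tilde E(\Phi(\theta))\le\tilde E(\theta)-\frac{2-\ell^2}{8h}\|\Phi(\theta)-\theta\|^2,\qquad \tilde E(\theta)\ge\frac{\inf E_1+\inf E_2}2 .$$
*For each $h\ge\sqrt2/L$ there are losses with $L$-Lipschitz gradients for which $\Phi$ is not a descent map.*

In particular, if the losses are bounded below, then $\sum_k\|\theta_{2k+2}-\theta_{2k}\|^2<\infty$ and every limit point of the even iterates is a fixed point of $\Phi$.

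**Remark 2.** Expanding Eq (3) gives
$$\tilde E=\bar E+\underbrace{\frac h2\|\nabla\bar E\|^2-\frac h2\nabla E_2^T\nabla E_1}_{\text{Eq (2) for }n=2,\text{ unfrozen}}-\frac h4\|\nabla E_1\|^2+O(h^2).$$
Both regularisers of [5] thus appear, together with one more term, in a function that decreases throughout training.

For $hL\le1$, the functions $\psi_a=\frac12\|\cdot\|^2-hE_a$ are convex, and $\Phi=\nabla\psi_2\circ\nabla\psi_1$ is the difference-of-convex algorithm for $\psi_2^*-\psi_1$. In that range the existence of a monotone quantity follows from Pham Dinh and Le Thi [6]. Theorem 1 also covers learning rates at which neither $\psi_a$ is convex. Its proof uses an interpolation inequality, as in the analysis of that algorithm by Rotaru et al. [7].

## 3. Rotation under arbitrary batch orders

One might hope to extend Theorem 1 to more batches by choosing the order well. A single example rules this out.

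Let $W\in\mathbb R^{2\times2}$ have rows $p,q$. Consider three affine measurements of $WW^T$, fitted by least squares to labels $\lambda\in\mathbb R^3$:
$$o(W)=\Big(\frac{\|p\|^2-1}2,\ \frac{\|q\|^2-1}2,\ \frac{\|q\|^2-\|p\|^2}2-p^Tq\Big),\qquad E^\lambda(W)=\frac12\|o(W)-\lambda\|^2. \tag{4}$$
Let $\varphi_T-\varphi_0\in\mathbb R$ be the total signed angle through which $q$ turns in $T$ steps. We count the departures of $w$ from alternation by
$$N_T=\#\{0\le k\le T-3:\ w_k\ne w_{k+2}\}.$$

**Theorem 2.** *For every $m\ge2$ there are $\varepsilon,c_0>0$ and a compact neighbourhood $\mathcal T$ of $SO(2)$ with the following property. Let $E_a=E^{(a\varepsilon/m,0,0)}$ for $a=1,\dots,m$. For every $0<h\le\varepsilon$, every $W_0\in\mathcal T$ and every batch order, SGD stays in $\mathcal T$ and*
$$\varphi_T-\varphi_0\ \ge\ c_0h^3N_T-1\qquad\text{for all }T. \tag{5}$$
*Moreover, $W_{2k}$ converges if and only if $w_{k+2}=w_k$ for all large $k$.*

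The batches here differ in a single label. The proof identifies a torque $j_k$ acting on $q$ and shows that, up to controlled errors, the total angle is
$$h\sum_k\Big(\frac{j_k+j_{k+1}}2\Big)^2.$$
Alternation lets consecutive torques cancel. Every departure from alternation contributes a positive amount, which no later choice of batches can undo.

**Remark 3.** Eq (5) holds for each individual sequence. It therefore covers independent sampling, random reshuffling, and rules that select the next batch after inspecting the parameters and gradients.

Circulation in SGD is known for stochastic models. Chaudhari and Soatto [8] find it in a diffusion approximation, and Li et al. [9] obtain rotation along a circle of minima under independent noise as $h\to0$. Theorem 2 holds at a fixed learning rate and for all orders simultaneously. Its mechanism is a geometric phase: changes of the shape $WW^T$ produce a net rotation, as for a falling cat [10].

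## 4. The optimal error for periodic batch orders

Let $w$ have least period $n$, and let batch $a$ occur $n_a\ge1$ times per period. Arrange one period around a circle. We call $w$ *balanced* if, for any three distinct batches $a,b,c$, exactly half of the $n_an_bn_c$ ways of choosing one occurrence of each give the cyclic order $(a,b,c)$.

Every order on two batches is balanced, as is every palindrome. A single pass through three or more distinct batches is not. Define
$$M_{ab}=\sum_{\substack{l,k<n\\ w_l=a,\ w_k=b}}\operatorname{sgn}(k-l),\qquad \beta_a=\frac1n\sum_bM_{ab}.$$

**Theorem 3.** *The following hold for all sufficiently small $h$. The upper bounds hold for all smooth losses and compact sets $\mathcal K$. The lower bounds hold on $\mathcal K=\mathcal T$ for losses of the form (4), with labels independent of $h$.*

| Batch order | Upper bound | Lower bound |
|---|---|---|
| $n\le2$ | $e(h)=0$ | |
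| $n\ge3$, balanced | $e(h)\le C_1h^3$ | $e(h)\ge c_1h^3$ |
| not balanced | $e(h)\le C_1h^2$ | $e(h)\ge c_1h^2$ |

*The positive constants may depend on the order, the losses and $\mathcal K$. For a balanced order, let $\Psi$ be the time-$nh$ gradient flow of $E_{\rm sgd}$. Then, uniformly on $\mathcal K$,*
$$P\circ\Phi=\Psi\circ P+O(h^3),\qquad P(\theta)=\theta-\frac h2\sum_a\beta_a\nabla E_a(\theta). \tag{6}$$

**Remark 4.** At its own accuracy $O(h^3)$, Eq (2) can be replaced by an anchor-free description for all losses if and only if the order is balanced. For one pass through $n\ge3$ distinct batches, the anchor is necessary.

Smith et al. [3] observed that an epoch followed by its reversal follows the flow of Eq (1) without averaging. Reversal schemes are analysed further in [11, 12]. Eq (6) extends this observation to all balanced orders using *processing*, the standard change of variables for splitting methods [1]. The lower bounds show that no other order has this property, and that no order with $n\ge3$ does better.

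Two earlier negative results are close in spirit. The order barrier for splitting methods with positive steps [13] concerns approximating one prescribed flow, whereas Theorem 3 excludes every descent map. Baillon et al. [14] show that cycles of projections onto three or more convex sets, unlike two, do not minimise any functional chosen independently of the sets. Our obstruction allows the functional to depend on the problem, and it already applies to two batches in the order $1,1,2$.

**Remark 5.** Exact symmetry of the losses is not essential. For fixed $h$ and $w$, the inequality $e(h)>0$ persists under sufficiently small $C^1$ perturbations of the losses, since these perturb $\Phi$ uniformly.

## 5. Conclusion

We determined when SGD with a periodic batch order has a modified loss that is independent of the initial parameters. Periods one and two have an exact one, longer balanced orders have optimal error $h^3$, and all others have optimal error $h^2$. The lower bounds are worst-case statements for constant learning rates. They leave open how large the non-variational motion is in trained networks.

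## Appendix A. Two alternating batches

We prove Theorem 1. Increasing $L$ if necessary, assume $hL=\ell\in[1,\sqrt2)$.

**Step 1: Compute the change in one step.** Along the alternating trajectory, set
$$\Lambda_k=E_{w_k}(\theta_k)+E_{w_{k+1}}(\theta_{k+1})-\frac{\|\theta_{k+1}-\theta_k\|^2}{2h}+\frac{\|\theta_{k+2}-\theta_k\|^2}{4h}.$$
For even $k$ we have $\Lambda_k=2\tilde E(\theta_k)$. Fix any $k$ and write
$$E=E_{w_k}=E_{w_{k+2}},\qquad v=\theta_{k+2}-\theta_k,\qquad g=\nabla E(\theta_{k+2})-\nabla E(\theta_k).$$
Then $\theta_{k+2}-\theta_{k+1}=v+h\nabla E(\theta_k)$ and $\theta_{k+3}-\theta_{k+1}=v-hg$. Hence
$$\Lambda_{k+1}-\Lambda_k=B+\frac{\|v-hg\|^2-3\|v\|^2}{4h},\qquad B=E(\theta_{k+2})-E(\theta_k)-\nabla E(\theta_k)^Tv.$$

**Step 2: Bound $B$.** A convex function $f$ with $2L$-Lipschitz gradient satisfies [15, Theorem 2.1.5]
$$f(x')-f(x)-\nabla f(x)^T(x'-x)\ge\frac{\|\nabla f(x')-\nabla f(x)\|^2}{4L}.$$
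Taking $f=\frac L2\|\cdot\|^2-E$ gives
$$B\le\frac12v^Tg+\frac{L^2\|v\|^2-\|g\|^2}{4L}.$$
The last numerator is nonnegative and $1/L\le h$, so
$$B\le\frac12v^Tg+\frac h4\big(L^2\|v\|^2-\|g\|^2\big)=\frac{(1+\ell^2)\|v\|^2-\|v-hg\|^2}{4h}.$$
Thus $\Lambda_{k+1}-\Lambda_k\le-(2-\ell^2)\|v\|^2/(4h)$. Adding the cases $k=0,1$ proves the descent inequality.

**Step 3: Bound $\tilde E$ from below.** Assume both infima are finite, and put $g_1=\nabla E_1(\theta)$ and $g_2=\nabla E_2(\theta')$. Since $E_a-\inf E_a\ge\|\nabla E_a\|^2/(2L)$,
$$8L\Big(\tilde E(\theta)-\frac{\inf E_1+\inf E_2}2\Big)\ge(2-\ell)\|g_1\|^2+2\ell\,g_1^Tg_2+(2+\ell)\|g_2\|^2.$$
The coefficient matrix has positive diagonal and determinant $4-2\ell^2>0$, so the right side is nonnegative.

**Step 4: Sharpness.** For $h\ge\sqrt2/L$, take $E_1(\theta)=-E_2(\theta)=\theta^2/(\sqrt2h)$ on $\mathbb R$. Then $\Phi(\theta)=(1+\sqrt2)(1-\sqrt2)\theta=-\theta$. No function decreases strictly along the cycle $1,-1,1$. ∎

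## Appendix B. Arbitrary batch orders

In this appendix, $0<h\le\varepsilon$ and $\varepsilon$ is sufficiently small. The letter $C$ denotes absolute constants, independent of $m,\varepsilon,h,T$ and the order. For a sequence $a_k$, write $\Delta a_k=a_{k+1}-a_k$ and $\bar a_k=(a_k+a_{k+1})/2$.

### B.1 Coordinates and contraction

Identify $\mathbb R^2$ with $\mathbb C$. Near $SO(2)$ write $p=re^{i\alpha}$ and $q=i\rho e^{i\varphi}$, with $u=\varphi-\alpha$ near zero. Then $o=(y,z,d)$, where
$$y=\frac{r^2-1}2,\qquad z=\frac{\rho^2-1}2,\qquad d=z-y+r\rho\sin u.$$
Define
$$j=d\,r\rho\cos u,\qquad x=(y,z,j).$$
The pair $(x,\varphi\bmod2\pi)$ is a smooth coordinate system near $SO(2)=\{x=0\}$. The quantities $r,\rho,u,o$ are smooth functions of $x$. Up to $O(\|x\|^2)$, they equal $1+y$, $1+z$, $j+y-z$ and $x$, respectively. In this chart let $\mathcal T=\{\|x\|\le16\varepsilon\}$.

The losses are invariant under a common rotation of $p$ and $q$. A step on $E^\lambda$ therefore sends $x$ to
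$$X_\lambda(x)=x+hF(x,\lambda,h),$$
where $F$ is smooth up to $h=0$ and $F(0,0,h)=0$. Likewise, the increment of $\varphi$ is $h$ times a smooth function of $(x,\lambda,h)$.

On $SO(2)$, in the orthonormal polar frame for $(r,\alpha,\rho,\varphi)$, the gradients of $y,z,j$ are $(1,0,0,0)$, $(0,0,1,0)$ and $(-1,-1,1,1)$. Their Gram matrix is
$$A=\begin{pmatrix}1&0&-1\\0&1&1\\-1&1&4\end{pmatrix},$$
with eigenvalues $1$ and $(5\pm\sqrt{17})/2$, all in $[0.43,4.57]$. The chain rule gives $F(0,\lambda,0)=A\lambda$ and $D_xF(0,0,0)=-A$. By continuity, for $\|x\|,\|x'\|\le16\varepsilon$ and $\|\lambda\|,\|\lambda'\|\le\varepsilon$,
$$\|X_\lambda(x)-X_{\lambda'}(x')\|\le(1-h/3)\|x-x'\|+5h\|\lambda-\lambda'\|. \tag{7}$$
Since $X_0(0)=0$, it follows that
$$\|X_\lambda(x)\|\le16\varepsilon-h\varepsilon/3. \tag{8}$$
So SGD stays in $\mathcal T$, and $\|\Delta x_k\|\le Ch\varepsilon$.

### B.2 An exact formula for the angle

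Consider one step from $x$ to $x'$, and put $R=rr'$, $Q=\rho\rho'$ and $s=u'-u$. In polar coordinates, rotation invariance gives $\partial_\alpha E^\lambda=-\partial_\varphi E^\lambda$. The angular components of the update are therefore
$$Q\sin\Delta\varphi=-h\,\partial_\varphi E^\lambda=-R\sin\Delta\alpha.$$
Since $\Delta\alpha=\Delta\varphi-s$, the number $e^{i\Delta\varphi}(Q+Re^{-is})$ is real. It is positive because the angles are small. Hence, for any label $\lambda$,
$$\Delta\varphi=sK(x,x'),\qquad K=\frac{\arg(Q+Re^{is})}s=\frac R{Q+R}+O(s^2). \tag{9}$$
For the labels in Theorem 2 we have $\partial_\varphi E^\lambda=j$. Substituting $\sin\Delta\varphi=R\sin s/|Q+Re^{is}|$ then gives
$$s=-hj\,S(x,x'),\qquad S=\frac s{\sin s}\,\frac{|Q+Re^{is}|}{QR}. \tag{10}$$
Both $K$ and $S$ extend smoothly across $s=0$ and are even in $s$. They are thus symmetric in $(x,x')$. Also $S(0,0)=2$.

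Define
$$\chi(t)=\frac12\Big(1+\frac t{\sqrt{1+t^2}}\Big),\qquad U(u)=\int_0^u\chi(\sin t)\,dt.$$
Eqs (9) and (10) yield the exact identity
$$\Delta\varphi=U(u')-U(u)+hj\,\Gamma(x,x'),\qquad \Gamma=S\cdot\Big(\int_0^1\chi(\sin(u+ts))\,dt-K\Big). \tag{11}$$
The function $\Gamma$ is smooth and symmetric. On the diagonal,
$$K(x,x)=\frac{r^2}{r^2+\rho^2}=\chi\Big(\frac{r^2-\rho^2}{2r\rho}\Big)=\chi\Big(\sin u-\frac j{r^2\rho^2\cos u}\Big).$$
Consequently $\Gamma(x,x)=\gamma(x)j$, with $\gamma$ smooth and $\gamma(0)=2\chi'(0)=1$.

Let $G(x,x')=\Gamma(x,x')-\Gamma(\bar x,\bar x)$, where $\bar x=(x+x')/2$. This function is symmetric and vanishes on the diagonal, so its first derivatives vanish there too. Therefore
$$|G|\le C\|x-x'\|^2,\qquad\|DG\|\le C\|x-x'\|. \tag{12}$$

### B.3 Proof of Theorem 2

Sums run over $0\le k<T$. Write
$$N=N_T,\qquad\delta_k=\|x_{k+2}-x_k\|\le Ch\varepsilon,\qquad Z=\sum\bar j_k^{\,2}.$$

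**Step 1: Control the two-step displacements.** By Eq (7),
$$\delta_{k+1}\le(1-h/3)\delta_k+5h\varepsilon\,\mathbf 1[w_k\ne w_{k+2}].$$
Taking square roots gives
$$\sqrt{\delta_{k+1}}\le(1-h/6)\sqrt{\delta_k}+\sqrt{5h\varepsilon}\,\mathbf 1[w_k\ne w_{k+2}].$$
Summing, we get $\frac h6\sum\sqrt{\delta_k}\le\sqrt{\delta_0}+\sqrt{5h\varepsilon}\,(N+2)$. Hence
$$\sum\sqrt{h\varepsilon\delta_k}\le C\varepsilon(N+1),\qquad\sum\delta_k\le C\varepsilon(N+1). \tag{13}$$

If $J$ is smooth and antisymmetric, then
$$|J(x_k,x_{k+1})+J(x_{k+1},x_{k+2})|=|J(x_k,x_{k+1})-J(x_{k+2},x_{k+1})|\le C\delta_k.$$
Applying this to $J=-s/S$ and $J=sK$ gives
$$h|\bar j_k|\le C\delta_k,\qquad|\varphi_{k+2}-\varphi_k|\le C\delta_k. \tag{14}$$

**Step 2: Isolate a sum of squares.** Let $\gamma_k=\gamma(\bar x_k)$ and $G_k=G(x_k,x_{k+1})$. Using $\|\Delta\bar x_k\|=\delta_k/2$, the symmetry of $G$ and Eq (12), we have
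$$|\gamma_k-1|\le C\varepsilon,\quad|\Delta\gamma_k|\le C\delta_k,\quad|G_k|\le Ch^2\varepsilon^2,\quad|\Delta G_k|\le Ch\varepsilon\delta_k.$$
Since $j_k=\bar j_k-\Delta j_k/2$ and $\Gamma(x_k,x_{k+1})=\gamma_k\bar j_k+G_k$,
$$\sum j_k\Gamma(x_k,x_{k+1})=\sum\gamma_k\bar j_k^{\,2}-\frac14\sum\gamma_k\Delta(j^2)_k-\frac12\sum G_k\Delta j_k+\sum G_k\bar j_k.$$
The first sum is at least $(1-C\varepsilon)Z$.

Sum the second and third terms by parts, and use $|j_{k+1}|\le|\bar j_k|+Ch\varepsilon$. Their combined absolute value is at most
$$
\begin{aligned}
C\varepsilon^2+C\sum\big(j_{k+1}^2+h\varepsilon|j_{k+1}|\big)\delta_k
&\le C\varepsilon^2+C\sum\big(\bar j_k^{\,2}+h^2\varepsilon^2\big)\delta_k\\
&\le C\varepsilon^2+Ch\varepsilon Z+Ch^2\varepsilon^3(N+1).
\end{aligned}
$$

For the fourth term, use $t\le t^2/a+\sqrt{at}$, valid for $t\ge0$ and $a>0$, with $t=|\bar j_k|$ and $a=h^2\varepsilon$. Eqs (13) and (14) give
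$$\sum|G_k\bar j_k|\le C\varepsilon Z+Ch^2\varepsilon^2\sum\sqrt{h\varepsilon\delta_k}\le C\varepsilon Z+Ch^2\varepsilon^3(N+1).$$
Summing Eq (11), in which the terms in $U$ telescope, we obtain
$$\varphi_T-\varphi_0\ge(1-C\varepsilon)hZ-Ch^3\varepsilon^3N-C\varepsilon. \tag{15}$$

**Step 3: Count the departures from alternation.** We have $\Delta j_k=hF_3(x_k,\lambda_{w_k},h)$, where $\lambda_a=(a\varepsilon/m,0,0)$. Since $A_{31}=-1$, the derivative of $F_3$ in the first label is at most $-1/2$ for small $\varepsilon$. If $w_k\ne w_{k+2}$ and $m\varepsilon$ is sufficiently small, then
$$|\Delta j_{k+2}-\Delta j_k|\ge h\Big(\frac\varepsilon{2m}-C\delta_k\Big)\ge\frac{h\varepsilon}{4m}.$$
On the other hand, by Cauchy–Schwarz,
$$(\Delta j_{k+2}-\Delta j_k)^2=4(\bar j_{k+2}-2\bar j_{k+1}+\bar j_k)^2\le16\big(\bar j_{k+2}^{\,2}+2\bar j_{k+1}^{\,2}+\bar j_k^{\,2}\big).$$
Summing over $k\le T-3$ gives
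$$Z\ge\frac{h^2\varepsilon^2N}{1024\,m^2}.$$

**Step 4: Conclude.** Choose $\varepsilon$ so that also $C\varepsilon\le1/(4096m^2)$, with $C$ as in Eq (15). Then Eq (5) holds with $c_0=\varepsilon^2/(4096m^2)$.

If $N_T\to\infty$, then $\varphi_{2k}\to\infty$ with increments of size less than one, so $W_{2k}$ does not converge. If $N_T$ is bounded, Eqs (13) and (14) show that $x_{2k}$ and $\varphi_{2k}$ have summable increments, so $W_{2k}$ converges. ∎

## Appendix C. Periodic batch orders

We prove Theorem 3. Constants may now depend on everything except $h$.

### C.1 Balance

For distinct positions $i,l,k$, the sum $\operatorname{sgn}(l-i)+\operatorname{sgn}(k-l)+\operatorname{sgn}(i-k)$ equals $1$ if they are in cyclic order and $-1$ otherwise. Thus $w$ is balanced exactly when
$$n_cM_{ab}+n_aM_{bc}+n_bM_{ca}=0\qquad\text{for all }a,b,c. \tag{16}$$
When two indices coincide, this holds automatically by antisymmetry.

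If Eq (16) holds, summing over $c$ gives
$$M_{ab}=\beta_an_b-n_a\beta_b. \tag{17}$$

If it fails for $a,b,c$, set $\sigma=\mathbf e_a/n_a-\mathbf e_c/n_c$ and $\tau=\mathbf e_b/n_b-\mathbf e_c/n_c$, where the $\mathbf e_a$ are the standard basis vectors of $\mathbb R^m$. Then $\sigma^TM\tau$ is the left side of Eq (16) divided by $n_an_bn_c$. Hence
$$\sum_{k<n}\sigma_{w_k}=\sum_{k<n}\tau_{w_k}=0,\qquad\sigma^TM\tau\ne0. \tag{18}$$

### C.2 Upper bounds

Cut the losses off smoothly outside a neighbourhood of $\mathcal K$. For small $h$ this leaves $\Phi$ unchanged on $\mathcal K$.

For $n=1$, a small gradient step strictly decreases the loss away from critical points. For $n=2$, Theorem 1 applies. For any $n$, the time-$nh$ gradient flow of $\bar E$ is within $O(h^2)$ of $\Phi$. It remains to treat balanced orders.

**Step 1: Expand both maps.** Put $f_a=-\nabla E_a$ and $f=\sum_an_af_a$, and denote Jacobians by primes. Then
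$$\Phi=\mathrm{id}+hf+h^2\sum_{l<k}f_{w_k}'f_{w_l}+O(h^3),$$
$$\Psi=\mathrm{id}+hf+\frac{h^2}2\Big(f'f-\sum_kf_{w_k}'f_{w_k}\Big)+O(h^3).$$
With $v=\frac12\sum_a\beta_af_a$, Eq (17) gives
$$\Phi-\Psi=\frac{h^2}2\sum_{a,b}M_{ab}f_b'f_a+O(h^3)=h^2(f'v-v'f)+O(h^3).$$

**Step 2: Change variables.** Since $P=\mathrm{id}+hv$,
$$P\circ\Phi-\Psi\circ P=\Phi-\Psi+h^2(v'f-f'v)+O(h^3)=O(h^3).$$
This is Eq (6). For small $h$, the map $P$ is a global diffeomorphism with uniformly Lipschitz inverse. So $P^{-1}\circ\Psi\circ P$ is within $O(h^3)$ of $\Phi$, and it is a descent map with $V=E_{\rm sgd}\circ P$.

### C.3 Lower bounds

Take losses of the form (4) with labels of norm at most $\varepsilon$. On $\mathcal T$, one period acts as
$$(x,\varphi)\mapsto(X(x),\varphi+\omega(x)).$$
By Eqs (7) and (8), $X$ is a $(1-h/3)$-contraction of the ball $\|x\|\le16\varepsilon$, with a unique fixed point $x^*$. The function $\omega$ and its Lipschitz constant are both $O(h)$. Let $\Omega=\omega(x^*)$.

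**Step 1: Rotation bounds the anchor-free error.** Contraction gives $\|X(x)-x\|\ge\frac h3\|x-x^*\|$. Hence, for every $W\in\mathcal T$,
$$|\Omega|\le|\omega(x)|+Ch\|x-x^*\|\le|\omega(x)|+3C\|X(x)-x\|\le C'\|\Phi(W)-W\|.$$
The last inequality uses that $(x,e^{i\varphi})$ is a Lipschitz function of $W$ on $\mathcal T$ and that $|\omega|<1$. By Eq (8), the distance from $\Phi(\mathcal T)$ to the complement of $\mathcal T$ is at least a constant times $h$.

There is therefore $c_2>0$ such that any map $\Psi$ within $c_2\min(h,|\Omega|)$ of $\Phi$ sends $\mathcal T$ into itself and, if $\Omega\neq0$, has no fixed point there. Such a map is not a descent map: at a minimiser of $V$ on $\mathcal T$, it would have to decrease $V$ strictly. Thus
$$e(h)\ge c_2\min(h,|\Omega|). \tag{19}$$

**Step 2: Every order with $n\ge3$.** Each period contains an index $k$ with $w_k\ne w_{k+2}$. Use the labels of Theorem 2 and start at $x^*$. After $t$ periods, Eq (5) gives $t\Omega\ge c_0h^3(t-1)-1$. Letting $t\to\infty$ yields $\Omega\ge c_0h^3$, and Eq (19) gives $e(h)\ge c_1h^3$.

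**Step 3: Unbalanced orders.** Take $\sigma,\tau$ from Eq (18) and choose the labels
$$\lambda_a=A^{-1}(\sigma_a,\,0,\,\tau_a-\sigma_a)^T,$$
scaling $\sigma$ and $\tau$ so that $\|\lambda_a\|\le\varepsilon$. The labels sum to zero over a period, so $X(0)=O(h^2)$. Contraction then gives $x^*=O(h)$.

Along the periodic trajectory from $x^*$, we therefore have $x_k=O(h)$ and $\Delta x_k=hA\lambda_{w_k}+O(h^2)$. In particular,
$$\Delta(y-z)_k=h\sigma_{w_k}+O(h^2),\qquad\Delta u_k=h\tau_{w_k}+O(h^2).$$
By Eq (9), $K(x_k,x_{k+1})=\frac12+\frac12(\bar y_k-\bar z_k)+O(h^2)$. Since $\sum_{k<n}\Delta u_k=0$, terms constant in $k$ drop out of $\Omega=\sum_{k<n}K(x_k,x_{k+1})\Delta u_k$. This leaves
$$\Omega=\frac{h^2}2\sum_{k<n}\Big(\sum_{l<k}\sigma_{w_l}+\frac12\sigma_{w_k}\Big)\tau_{w_k}+O(h^3)=\frac{h^2}4\,\sigma^TM\tau+O(h^3),$$
where the second equality uses the zero sums in Eq (18). Since $\sigma^TM\tau\ne0$, Eq (19) gives $e(h)\ge c_1h^2$. ∎
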